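\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Lo}{\underline{L}}
\newcommand{\Up}{\bar{U}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{A Short Proof of the Witness Protection Program Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable restricts the size of a causal effect even when it is only approximately valid. The Witness Protection Program of Silva and Evans quantifies this through twenty-four algebraic inequalities. The hardest eight generalize the bounds of Balke and Pearl that combine both values of the instrument. We prove all twenty-four in about a page. The eight hard ones follow together from writing one expression as a weighted average of four numbers. The argument also halves their error term, and an example shows that the new constant is the best possible.
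\end{abstract}

\section{Contribution}

We give a short proof of the main result of \citet{silva:14}, the algebraic bounds stated as three theorems in their Section 4.1.\footnote{A journal version appeared as \citet{silva:16}. All comparisons here are with the 2014 arXiv text, whose Equation ($n$) we cite as (SE$n$).} These bounds constrain the effect of a binary treatment $X$ on a binary outcome $Y$ in the presence of a hidden confounder $U$. They use a binary variable $W$ that may depend on $U$ and may have a limited direct effect on $Y$.

The difficulty lies in the third theorem, on ``cross-W'' constraints. Its original proof sets up a template with three unknown linear functions, solves for their coefficients, and proves a positivity lemma on the unit cube. It then invokes an analogous lemma for a general range of outcome probabilities, works through eight cases, and symmetrizes in the treatment value. We replace these steps by one identity and a table of four rows, each obtained from that identity by a subtraction. No auxiliary lemma or outside result is needed. The table also shows that the error term $2\epsilon_w$ of the original can be replaced by $\epsilon_w$. For the first two theorems we keep the idea of Silva and Evans, which is to multiply an assumption by a non-negative factor and integrate, and we only arrange it more compactly.

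Section \ref{sec:background} reviews earlier derivations. Section \ref{sec:method} gives the assumptions, the bounds and a note on their tightness. Appendix A contains the proofs, followed by a line-by-line match with the original inequalities.

\section{Background: Instruments, Witnesses and Cross-W Constraints}
\label{sec:background}

In the standard instrumental variable (IV) model, $W$ is independent of $U$ and acts on $Y$ only through $X$. \citet{balke:97} found sharp bounds for this model by linear programming, and \citet{dawid:03} recovered them without counterfactuals. A typical cross-W constraint is
\begin{equation}
\label{eq:bp}
P(Y=1\mid do(X=1)) \leq P(Y=X\mid W=0) + P(Y=1\mid W=1).
\end{equation}
\citet{ramsahai:12} allowed a direct effect of $W$ on $Y$, and computed bounds for a given numerical limit on that effect. \citet{silva:14} take $W$ to be a \emph{witness}, a covariate selected by the independence tests of \citet{entner:13}. They relax the model further and obtain bounds that are explicit in the relaxation parameters.

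We know of no proof of their theorems besides their own. The closest simplifications concern the standard IV model. \citet{richardson:14,richardson:24} obtain (\ref{eq:bp}) by combining two bounds on the joint distribution of the potential outcomes, and \citet{finkelstein:20} derive it from implications between counterfactual events. Both arguments assume that $W$ has no direct effect. Recent sensitivity analyses do allow one, but under other assumptions: \citet{diegert:26} limit the dependence between the instrument and each potential outcome, while \citet{duarte:26} works with the proportion of units that violate an assumption.

Our ingredients are familiar. Classifying subjects by the treatment taken under each value of $W$ gives the four \emph{compliance types} \citep{angrist:96,balke:97}. Silva and Evans already use the four corresponding extreme points to choose the coefficients of their template. With no direct effect and unrestricted outcome probabilities, the pointwise inequality behind Theorem \ref{th:3} is the lemma of \citet{clauser:74} on Bell experiments; see \citet{himbeeck:19} for the relation between Bell and IV models. The product inequalities behind Theorem \ref{th:1} are of the kind used by \citet{mccormick:76}.

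\section{Methodology: Averaging over Compliance Types}
\label{sec:method}

To prove a cross-W constraint we (i) fix the value of $U$; (ii) write the expression to be bounded as an average over the four compliance types, \emph{with the direct effect of $W$ left in place}; (iii) observe that each of the four terms is within the permitted range, up to at most one direct effect. The averaging is an algebraic identity, so it requires no assumption about counterfactuals.

\subsection{Encoding the Assumptions}

Throughout, $x,y,w\in\{0,1\}$, with $x'\equiv 1-x$ and $w'\equiv 1-w$. The variable $U$ takes values in an arbitrary space. The causal model specifies the functions of $U$
\[
\eta^\star_{xw} \equiv P(Y=1\mid X=x,W=w,U), \qquad
\delta^\star_{x.w} \equiv P(X=x\mid W=w,U).
\]
As a parameter of the model, $\eta^\star_{xw}$ is specified even where $\delta^\star_{x.w}=0$. Given non-negative constants $\epsilon_x$ and $\epsilon_y$, let $[L^{YU}_{xw},U^{YU}_{xw}]$ be the set of points of $[0,1]$ within $\epsilon_y$ of $P(Y=1\mid X=x,W=w)$. Let $[L^{XU}_{xw},U^{XU}_{xw}]$ be the set of points of $[0,1]$ within $\epsilon_x$ of $P(X=x\mid W=w)$. Writing $\epsilon$ for the constant that Silva and Evans call $\epsilon_w$, their assumptions (SE5)--(SE8) read
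\begin{gather}
|\eta^\star_{x1}-\eta^\star_{x0}| \leq \epsilon, \label{as:w}\\
L^{YU}_{xw} \leq \eta^\star_{xw} \leq U^{YU}_{xw}, \label{as:y}\\
L^{XU}_{xw} \leq \delta^\star_{x.w} \leq U^{XU}_{xw}, \label{as:x}\\
\underline\beta P(U) \leq P(U\mid W=w) \leq \bar\beta P(U). \label{as:u}
\end{gather}
Let $E$ denote expectation under the marginal distribution $P(U)$. The bounds relate the quantities
\[
\begin{array}{rclcrcl}
\omega_{xw} &\equiv& E[\eta^\star_{xw}], &\quad& \kappa_{1x.w} &\equiv& E[\delta^\star_{x.w}\eta^\star_{xw}],\\[3pt]
\chi_{x.w} &\equiv& E[\delta^\star_{x.w}], && \kappa_{0x.w} &\equiv& E[\delta^\star_{x.w}(1-\eta^\star_{xw})],
\end{array}
\]
so that $\chi_{x.w}=\kappa_{0x.w}+\kappa_{1x.w}$. If $W$ and $U$ are independent, then $\kappa_{yx.w}=P(Y=y,X=x\mid W=w)$ and $\omega_{xw}=P(Y=1\mid do(X=x),W=w)$. In general, (\ref{as:u}) makes these equalities hold up to a factor in $[\underline\beta,\bar\beta]$. That assumption is needed to apply the bounds to data, but not to prove them.

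\subsection{Algebraic Bounds}

We state the twenty-four inequalities in two-sided pairs, using the notation
\[
\omega^{(1)}_{xw}\equiv\omega_{xw},\qquad
\omega^{(0)}_{xw}\equiv 1-\omega_{xw},\qquad
\Lo\equiv\min_{x,w}L^{YU}_{xw},\qquad
\Up\equiv\max_{x,w}U^{YU}_{xw}.
\]

\begin{theorem}
\label{th:1}
Under (\ref{as:y}) and (\ref{as:x}), for all $x$, $y$ and $w$,
\begin{gather}
L^{YU}_{xw}\chi_{x'.w} \;\leq\; \omega_{xw}-\kappa_{1x.w} \;\leq\; U^{YU}_{xw}\chi_{x'.w}, \label{1a}\\
L^{XU}_{xw}\omega^{(y)}_{xw} \;\leq\; \kappa_{yx.w} \;\leq\; U^{XU}_{xw}\omega^{(y)}_{xw}. \label{1b}
\end{gather}
\end{theorem}

\begin{theorem}
\label{th:2}
Under (\ref{as:w}) and (\ref{as:x}), for all $x$, $y$ and $w$,
\begin{gather}
L^{XU}_{xw'}\omega^{(y)}_{xw}-\epsilon\chi_{x.w'} \;\leq\; \kappa_{yx.w'} \;\leq\; U^{XU}_{xw'}\omega^{(y)}_{xw}+\epsilon\chi_{x.w'}, \label{2a}\\
L^{XU}_{x'w}\omega^{(y)}_{xw'}-\epsilon\chi_{x'.w} \;\leq\; \omega^{(y)}_{xw}-\kappa_{yx.w} \;\leq\; U^{XU}_{x'w}\omega^{(y)}_{xw'}+\epsilon\chi_{x'.w}, \label{2b}\\
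-\epsilon \;\leq\; \omega_{xw}-\omega_{xw'} \;\leq\; \epsilon. \label{2c}
\end{gather}
\end{theorem}

\begin{theorem}
\label{th:3}
Assume (\ref{as:w}) and (\ref{as:y}). For any $x$ and $w$, let
\[
T\equiv\kappa_{1x.w}+\kappa_{1x.w'}+\kappa_{1x'.w'}-\kappa_{1x'.w}+(\Lo+\Up)\chi_{x'.w},
\qquad
\Delta\equiv\omega_{x'w}-\omega_{x'w'}.
\]
Then
\begin{gather}
\Lo-\epsilon\chi_{x'.w} \;\leq\; T-\omega_{xw} \;\leq\; \Up+\epsilon\chi_{x'.w}, \label{3a}\\
\Lo-\epsilon\chi_{x'.w'} \;\leq\; T-\omega_{xw'} \;\leq\; \Up+\epsilon\chi_{x'.w'}, \label{3b}\\
\Lo-\epsilon\chi_{x.w'} \;\leq\; T-\omega_{xw}+\Delta \;\leq\; \Up+\epsilon\chi_{x.w'}, \label{3c}\\
\Lo-\epsilon\chi_{x.w} \;\leq\; T-\omega_{xw'}+\Delta \;\leq\; \Up+\epsilon\chi_{x.w}. \label{3d}
\end{gather}
\end{theorem}

Theorems \ref{th:1} and \ref{th:2} are the first two theorems of Silva and Evans with the denominators cleared. Their third theorem is Theorem \ref{th:3} with $2\epsilon$ in place of $\epsilon$, and so follows from it. For an illustration, take the standard IV model with $[\Lo,\Up]=[0,1]$, $x=1$ and $w=0$. Then $T$ is the right-hand side of (\ref{eq:bp}), and the left inequality of (\ref{3a}) is (\ref{eq:bp}) itself.

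\subsection{A Note on Tightness}

The factor of two in the original arises because (\ref{as:w}) is applied to both treatment values at once. A single compliance type needs it for at most one of them. The resulting gain cannot be recovered by combining the original inequalities, and the constant cannot be lowered again.

\begin{proposition}
\label{prop:tight}
Let $0<\epsilon\leq 1/4$ and $\epsilon_x=\epsilon_y=\underline\beta=\bar\beta=1$.
\begin{itemize}
\item[(i)] Each of the eight inequalities of Theorem \ref{th:3} fails in some model satisfying (\ref{as:w})--(\ref{as:u}) if its error term is multiplied by a constant less than $1$.
\item[(ii)] For some distribution $P(W,X,Y)$, Theorem \ref{th:3} gives the sharp bound $|P(Y=1\mid do(X=1))-1/2|\leq\epsilon/2$, while the twenty-four original inequalities together permit every value within $\epsilon$ of $1/2$.
\end{itemize}
\end{proposition}

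This is a gain for the algebraic bounds only. The numerical procedure of Silva and Evans constructs the whole polytope, and so enforces Theorem \ref{th:3} implicitly. Also, the distribution in (ii) does not satisfy the independence used to select a witness, which is not a hypothesis of the theorems. We make no claim about the size of the gain on real data.

\section{Conclusion}

The algebraic bounds of the Witness Protection Program need only products of bounded quantities and one weighted average. Keeping the direct effect inside that average shortens the proof and gives the optimal constant. Like the original, Theorem \ref{th:3} merges the four ranges in (\ref{as:y}) into one and ignores (\ref{as:x}). Using those restrictions in full would be the next step towards a symbolic description of the whole polytope.

\appendix
\section*{Appendix A. Proofs}

Fix $x$ and $w$, and abbreviate
\[
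a\equiv\eta^\star_{xw},\qquad b\equiv\eta^\star_{x'w},\qquad p\equiv\delta^\star_{x.w},\qquad q\equiv\delta^\star_{x'.w}=1-p,\qquad a_1\equiv a,\qquad a_0\equiv 1-a.
\]
A prime on any of these letters means that $w$ is replaced by $w'$. The definitions give
\[
\begin{array}{llll}
E[p]=\chi_{x.w}, & E[a_y]=\omega^{(y)}_{xw}, & E[pa_y]=\kappa_{yx.w}, & E[qa_y]=\omega^{(y)}_{xw}-\kappa_{yx.w},\\[3pt]
E[q]=\chi_{x'.w}, & E[b]=\omega_{x'w}, & E[qb]=\kappa_{1x'.w}, &
\end{array}
\]
and the same holds for the primed letters with $w'$ in place of $w$.

\medskip
\noindent{\bf Proof of Theorem \ref{th:1}}\quad
Multiply $L^{YU}_{xw}\leq a\leq U^{YU}_{xw}$ by $q$, multiply $L^{XU}_{xw}\leq p\leq U^{XU}_{xw}$ by $a_y$, and take expectations. \done

\noindent{\bf Proof of Theorem \ref{th:2}}\quad
By (\ref{as:w}) we have $|a_y-a'_y|\leq\epsilon$, which gives (\ref{2c}). Together with (\ref{as:x}), it also shows that
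\[
\begin{array}{lll}
p'a'_y & \text{is within $\epsilon p'$ of} & p'a_y\in[L^{XU}_{xw'}a_y,\ U^{XU}_{xw'}a_y],\\[3pt]
qa_y & \text{is within $\epsilon q$ of} & qa'_y\in[L^{XU}_{x'w}a'_y,\ U^{XU}_{x'w}a'_y].
\end{array}
\]
Taking expectations gives (\ref{2a}) and (\ref{2b}). \done

\noindent{\bf Proof of Theorem \ref{th:3}}\quad
Write $\tilde c\equiv\Lo+\Up-c$ for the reflection of a number $c$ about the midpoint of $[\Lo,\Up]$. By (\ref{as:y}), this interval contains $a,b,a',b'$, and hence their reflections $\tilde a,\tilde b,\tilde a',\tilde b'$. By (\ref{as:w}), the differences $d\equiv a-a'$ and $e\equiv b-b'$ lie in $[-\epsilon,\epsilon]$. We have $\Delta=E[e]$ and $T=E[t]$, where
\begin{align*}
t &\equiv (pa+q\tilde b)+(p'a'+q'b')\\
  &= pp'\,(a+a')+pq'\,(a+b')+qp'\,(\tilde b+a')+qq'\,(\tilde b+b').
\end{align*}
The four weights are non-negative and sum to one, so subtracting a quantity from $t$ amounts to subtracting it from each of the four brackets. Each expression on the left below is therefore the weighted average of the four entries in its row.
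\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|cccc|c}
 & pp' & pq' & qp' & qq' & \text{weight of entries with $d$ or $e$}\\
\hline
t-a    & a'   & b'   & \tilde b-d  & \tilde a-e  & q\\
t-a'   & a    & b'+d & \tilde b    & \tilde a'-e & q'\\
t-a+e  & a'+e & b    & \tilde b'-d & \tilde a    & p'\\
t-a'+e & a+e  & b+d  & \tilde b'   & \tilde a'   & p
\end{array}
\]
Every entry is a point of $[\Lo,\Up]$, shifted by at most $\epsilon$ if $d$ or $e$ appears in it. So each average lies in $[\Lo-\epsilon\lambda,\ \Up+\epsilon\lambda]$, where $\lambda$ is the weight in the last column. Taking expectations of the four rows gives (\ref{3a})--(\ref{3d}). \done

This completes the proof of the bounds. The next argument concerns only their tightness.

\medskip
\noindent{\bf Proof of Proposition \ref{prop:tight}}\quad
All ranges in (\ref{as:y}) and (\ref{as:x}) are now $[0,1]$, and the $\kappa_{yx.w}$ are observable. For $|\theta|\leq 1/2$, let $M_\theta$ be the model in which $U$ and $W$ are independent and uniform on $\{0,1\}$, and
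\[
X=I(U=W),\qquad \eta^\star_{0w}=U,\qquad \eta^\star_{1w}=1/2+\theta\, I(U\neq w),
\]
with $I(\cdot)$ denoting an indicator. It satisfies (\ref{as:w}) exactly when $|\theta|\leq\epsilon$. For all $x$ and $w$,
\[
\chi_{x.w}=\tfrac12,\qquad \kappa_{11.w}=\tfrac14,\qquad \kappa_{10.w}=\tfrac{1-w}{2},\qquad \omega_{0w}=\tfrac12,\qquad \omega_{1w}=\tfrac{1+\theta}{2}.
\]
In particular $P(W,X,Y)$ does not depend on $\theta$. For $x=1$ we get $T=w+1/2$ and $\Delta=0$.

(i) For $x=1$, each of (\ref{3a})--(\ref{3d}) reads $-\epsilon/2\leq w-\theta/2\leq 1+\epsilon/2$. Equality holds on the left at $(w,\theta)=(0,\epsilon)$, and on the right at $(w,\theta)=(1,-\epsilon)$.

(ii) Consider any model that satisfies the assumptions and has this observed distribution. For $x=1$, the left sides of (\ref{3a}) and (\ref{3b}) at $w=0$, and their right sides at $w=1$, place $\omega_{10}$ and $\omega_{11}$ within $\epsilon/2$ of $1/2$. The same then holds for their average $P(Y=1\mid do(X=1))$, and the models $M_\theta$ with $|\theta|\leq\epsilon$ attain every such value.

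Now let $|\theta|\leq 2\epsilon$. Theorems \ref{th:1} and \ref{th:3}, applied with $2\epsilon$, show that the values $(\kappa,\omega)$ of $M_\theta$ satisfy the first and third original theorems. They also satisfy the second. Indeed $\omega_{xw}=\omega_{xw'}$, so (\ref{2c}) is trivial, while (\ref{2a}) and (\ref{2b}) follow from $0\leq\kappa_{yx.w}\leq\omega^{(y)}_{xw}$, which holds for both values of $w$. Hence the original inequalities permit the value $(1+\theta)/2$. \done

\subsection*{Matching the Original Inequalities}

For ease of comparison we list the inequalities of Silva and Evans in their printed order, writing $\chi_{x.w}$ for $\kappa_{0x.w}+\kappa_{1x.w}$. Each is a rearrangement of the inequality named beside it. By their conventions the constants $U^{XU}_{xw}$ are positive, and a line that divides by a vanishing $L^{XU}_{xw}$ is vacuous.
\[
\renewcommand{\arraystretch}{1.25}
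\begin{array}{l|l|l}
\text{(SE12)} & \omega_{xw}\leq\kappa_{1x.w}+U^{YU}_{xw}\chi_{x'.w} & \text{(\ref{1a}), right}\\
 & \omega_{xw}\leq\kappa_{1x.w}/L^{XU}_{xw} & \text{(\ref{1b}), left, } y=1\\
 & \omega_{xw}\leq 1-\kappa_{0x.w}/U^{XU}_{xw} & \text{(\ref{1b}), right, } y=0\\
\hline
\text{(SE13)} & \omega_{xw}\geq\kappa_{1x.w}+L^{YU}_{xw}\chi_{x'.w} & \text{(\ref{1a}), left}\\
 & \omega_{xw}\geq\kappa_{1x.w}/U^{XU}_{xw} & \text{(\ref{1b}), right, } y=1\\
 & \omega_{xw}\geq 1-\kappa_{0x.w}/L^{XU}_{xw} & \text{(\ref{1b}), left, } y=0\\
\hline
\text{(SE14)} & \omega_{xw}\leq(\kappa_{1x.w'}+\epsilon\chi_{x.w'})/L^{XU}_{xw'} & \text{(\ref{2a}), left, } y=1\\
 & \omega_{xw}\leq 1-(\kappa_{0x.w'}-\epsilon\chi_{x.w'})/U^{XU}_{xw'} & \text{(\ref{2a}), right, } y=0\\
\hline
\text{(SE15)} & \omega_{xw}\geq(\kappa_{1x.w'}-\epsilon\chi_{x.w'})/U^{XU}_{xw'} & \text{(\ref{2a}), right, } y=1\\
 & \omega_{xw}\geq 1-(\kappa_{0x.w'}+\epsilon\chi_{x.w'})/L^{XU}_{xw'} & \text{(\ref{2a}), left, } y=0\\
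\hline
\text{(SE16)} & \omega_{xw}-\omega_{xw'}U^{XU}_{x'w}\leq\kappa_{1x.w}+\epsilon\chi_{x'.w} & \text{(\ref{2b}), right, } y=1\\
 & \omega_{xw}-\omega_{xw'}L^{XU}_{x'w}\geq\kappa_{1x.w}-\epsilon\chi_{x'.w} & \text{(\ref{2b}), left, } y=1\\
 & \omega_{xw}-\omega_{xw'}U^{XU}_{x'w}\geq 1-\kappa_{0x.w}-U^{XU}_{x'w}-\epsilon\chi_{x'.w} & \text{(\ref{2b}), right, } y=0\\
 & \omega_{xw}-\omega_{xw'}L^{XU}_{x'w}\leq 1-\kappa_{0x.w}-L^{XU}_{x'w}+\epsilon\chi_{x'.w} & \text{(\ref{2b}), left, } y=0\\
 & \omega_{xw}-\omega_{xw'}\leq\epsilon & \text{(\ref{2c}), right}\\
 & \omega_{xw}-\omega_{xw'}\geq-\epsilon & \text{(\ref{2c}), left}
\end{array}
\]
For the last eight, put $S\equiv\Lo+\Up$ and $K_w\equiv\kappa_{1x.w}+\kappa_{1x.w'}+\kappa_{1x'.w'}-\kappa_{1x'.w}$, so that
\[
T=K_w+S\chi_{x'.w}=K_w+S-S\chi_{x.w}.
\]
Weaken $\epsilon$ to $2\epsilon$ in Theorem \ref{th:3}. A dagger means that the theorem is applied at $w'$ instead of $w$, which turns $K_w$ into $K_{w'}$ and $\Delta$ into $-\Delta$.
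\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{(SE17)} & \omega_{xw}\leq K_w+\chi_{x'.w}(S+2\epsilon)-\Lo & \text{(\ref{3a}), left}\\
 & \omega_{xw}\leq K_{w'}+2\epsilon\chi_{x'.w}+S\chi_{x'.w'}-\Lo & \text{(\ref{3b}), left}^\dagger\\
\hline
\text{(SE18)} & \omega_{xw}\geq K_{w'}+S\chi_{x'.w'}-2\epsilon\chi_{x'.w}-\Up & \text{(\ref{3b}), right}^\dagger\\
 & \omega_{xw}\geq K_w-\chi_{x'.w}(2\epsilon-S)-\Up & \text{(\ref{3a}), right}\\
\hline
\text{(SE19)} & \omega_{xw}+\Delta\geq K_{w'}-\chi_{x.w'}(S+2\epsilon)+\Lo & \text{(\ref{3d}), right}^\dagger\\
 & \omega_{xw}-\Delta\geq K_w-2\epsilon\chi_{x.w'}-S\chi_{x.w}+\Lo & \text{(\ref{3c}), right}\\
 & \omega_{xw}-\Delta\leq K_w-S\chi_{x.w}+2\epsilon\chi_{x.w'}+\Up & \text{(\ref{3c}), left}\\
 & \omega_{xw}+\Delta\leq K_{w'}+\chi_{x.w'}(2\epsilon-S)+\Up & \text{(\ref{3d}), left}^\dagger
\end{array}
\]

\end{document}
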